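# A short proof that pattern-matrix learning is nearly average-optimal: The regularly communicating case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note treats finite Markov decision processes with known rewards and an unknown, regularly communicating transition law on $N$ states. Iki, Horiguchi, Yasuda and Kurano showed that their pattern-matrix learning algorithm becomes average-optimal in the limit as its discount factor tends to one, provided that the exploration rates satisfy $b_n\to0$ and $\sum b_n^N=\infty$.

We give a short self-contained proof which uses no result from average-reward dynamic programming. Under the same assumptions, it shows that the algorithm is exactly average-optimal once the discount factor exceeds a threshold depending on the model. An example shows that this dependence cannot be removed.

**Keywords:** adaptive Markov decision processes, pattern-matrix learning, average reward, maximum principle.

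## 1 Introduction and notation

Iki, Horiguchi, Yasuda and Kurano [9] introduced a learning algorithm for Markov decision processes (MDPs) with one communicating class and an absolutely transient remainder. Their Theorem 3.1 states that it yields an asymptotic sequence of nearly average-optimal policies. The proof uses a layering of the states and a sequence of stopping times to show that the communicating class is discovered. Optimality is then referred to their earlier paper [8]. According to the account in [9], on which we rely for its contents, that paper uses perturbation theory and the convergence of normalized discounted values to the optimal average reward.

In this note we prove the whole theorem directly. We show that the algorithm's actions are discount-optimal with probability tending to one, and that *every* policy with this property is nearly average-optimal when the discount factor is near one. The second statement takes only a telescoping sum and a maximum principle. Stationary distributions, perturbation theory, Tauberian theorems, Laurent expansions and the average-reward optimality equation are all avoided. Beyond elementary analysis and probability, we use only the contraction principle and the strong law of large numbers.

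The individual devices have precedents.

- For infinite exploration by Borel–Cantelli arguments, see [13] and, for time-dependent rates, [1, Lemma 4].
- For value iteration with converging parameters, see [6, 7]. Judging an adaptive policy by a discrepancy function goes back to Mandl [10].
- The bound in Lemma 2.2(i) is of Odoni's type [11]. The closest version we know is in Chen, Lu and Zhang [4, Section 5.2]. It concerns stationary policies, and its size is controlled through a solution of the average-reward optimality equation (cf. [12]). We replace that existence theorem by the classical argument that harmonic functions of an irreducible chain are constant.
- That discount-optimal stationary policies are average-optimal for discount factors near one is due to Blackwell [2] (cf. [3] for thresholds). Our proof of the corresponding Lemma 2.2(ii) is a finiteness argument in the spirit of Derman [5].

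Our contribution is to reduce the theorem of [9] to these elementary steps.

We now fix the model. The state space is $S=\{1,\dots,N\}$. State $i$ has a finite nonempty action set $A(i)$ and known rewards $r(i,a)$, while the transition law $q=(q_{ij}(a))$ is unknown. Write $X_t$ and $\Delta_t$ for the state and action at time $t$, and put $H_t=(X_0,\Delta_0,\dots,X_t)$. A policy $\pi$ draws $\Delta_t$ from a distribution $\pi_t(\cdot|H_t)$ on $A(X_t)$. Probability and expectation for the policy and initial state under discussion are written $\mathbb P$ and $\mathbb E$. For $X_0=i$, put

$$
\psi(i,q|\pi)=\liminf_{T\to\infty}\frac1{T+1}\sum_{t=0}^{T}\mathbb E\,r(X_t,\Delta_t),
\qquad
\psi(i,q)=\sup_\pi\psi(i,q|\pi). \tag{1.1}
$$

A *path* is a sequence of states in which each step $i\to j$ has $q_{ij}(a)>0$ for some $a\in A(i)$. The law $q$ is *regularly communicating* if there is a nonempty set $\bar E=\bar E(q)\subsetneq S$ such that

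(i) no path leaves $\bar E$, and there is a path from each state of $\bar E$ to each other one;

(ii) under every policy and from every initial state, the process visits $\bar E$ with probability one.

In particular, there is a path from every state of $S$ to every state of $\bar E$. The proofs below also allow $\bar E=S$. Let $\mathbb Q^*(i_0)$ be the set of regularly communicating laws with $i_0\in\bar E(q)$.

Following [9], we call $\{\pi^n\}$ an *asymptotic sequence of adaptive policies with nearly optimal properties* for a set $D$ of laws and a set $E\subset S$ if

$$
\lim_{n\to\infty}\psi(i,q|\pi^n)=\psi(i,q)\qquad(q\in D,\ i\in E). \tag{1.2}
$$

For $\tau\in(0,1)$, define $v_\tau$ and $w_\tau$ by

$$
v_\tau(i)=\max_{a\in A(i)}w_\tau(i,a),\qquad
w_\tau(i,a)=r(i,a)+(1-\tau)\sum_{j\in S}q_{ij}(a)v_\tau(j). \tag{1.3}
$$

This is a fixed-point equation for a $(1-\tau)$-contraction in the maximum norm, so it has a unique solution. Since $\|v_\tau\|\le\|r\|+(1-\tau)\|v_\tau\|$, we have $\|\tau v_\tau\|\le\|r\|$. Finally, put $\operatorname{sp}(u)=\max u-\min u$ and

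$$
d_\tau(i,a)=v_\tau(i)-w_\tau(i,a)\ge0,\qquad Z_\tau=\{(i,a):d_\tau(i,a)=0\}. \tag{1.4}
$$

Section 2 contains three lemmas which do not involve the algorithm. Section 3 states the algorithm and proves the theorem, and Section 4 gives the example.

## 2 Preliminary lemmas

Throughout this section, $q$ is a fixed regularly communicating law.

**Lemma 2.1.** $\operatorname{sp}(\tau v_\tau)\to0$ *as* $\tau\to0$.

*Proof.* The vectors $\tau v_\tau$ are bounded, so it suffices to show that each of their limit points $u$ as $\tau\to0$ is constant. Multiplying (1.3) by $\tau$ and passing to the limit gives

$$
u(i)=\max_{a\in A(i)}\sum_{j\in S}q_{ij}(a)u(j)\qquad(i\in S). \tag{2.1}
$$

If $u$ is minimal at $i$, then (2.1) forces it to be minimal at every successor of $i$ under every action. Following paths from $i$, we find that $u=\min u$ on $\bar E$.

Next, let $f$ be a stationary policy attaining the maxima in (2.1). If $u$ is maximal at $i$, it is maximal at every successor of $i$ under $f$. The process started at $i$ under $f$ visits $\bar E$, so $u=\max u$ somewhere on $\bar E$. Hence $\max u=\min u$. ∎

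**Lemma 2.2.** *There is $\tau^*>0$, depending only on $q$ and $r$, with the following property. Suppose that $\tau\in(0,1)$ and that a policy $\pi$ started at $i\in S$ satisfies*

$$
\mathbb P\big((X_t,\Delta_t)\notin Z_\tau\big)\to0\qquad(t\to\infty). \tag{2.2}
$$

*Then*

(i) $0\le\psi(i,q)-\psi(i,q|\pi)\le\operatorname{sp}(\tau v_\tau)$;

(ii) $\psi(i,q|\pi)=\psi(i,q)$ *if* $\tau<\tau^*$.

*Proof.* By (1.3) and (1.4), under any policy,

$$
\mathbb E\,r(X_t,\Delta_t)=\mathbb E\,\tau v_\tau(X_{t+1})+\mathbb E\big[v_\tau(X_t)-v_\tau(X_{t+1})\big]-\mathbb E\,d_\tau(X_t,\Delta_t). \tag{2.3}
$$

Average over $t=0,\dots,T$. The middle term telescopes, so its average tends to zero. As $d_\tau\ge0$, we obtain $\psi(i,q)\le\max\tau v_\tau$. Under (2.2) the last term tends to zero, so $\psi(i,q|\pi)\ge\min\tau v_\tau$. This proves (i).

Hypothesis (2.2) depends on $\tau$ only through the set $Z_\tau$. The upper bound in (i) may therefore be replaced by

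$$
m(\tau)=\inf\{\operatorname{sp}(\sigma v_\sigma):\sigma\in(0,1),\ Z_\sigma=Z_\tau\}.
$$

There are finitely many sets of state-action pairs, so $m$ takes finitely many values. By Lemma 2.1, $m(\tau)\to0$ as $\tau\to0$. Thus $m(\tau)=0$ for all small $\tau$, which proves (ii). ∎

**Lemma 2.3.** *Let $\{\varepsilon_t\}$ be positive and nonincreasing with $\sum_t\varepsilon_t^N=\infty$. Suppose that $\pi_t(a|H_t)\ge\varepsilon_t$ for all $t$ and $a\in A(X_t)$. Then, from any initial state, each pair $(j,a)$ with $j\in\bar E$ and $a\in A(j)$ occurs infinitely often with probability one.*

*Proof.* Let $\delta$ be the least positive entry of $q$. From any state, a shortest path to $j$ has at most $N-1$ steps. Following it and then choosing $a$ requires at most $N$ choices of action. Hence, given $H_{kN}$, the pair $(j,a)$ occurs at one of the times $kN,\dots,(k+1)N-1$ with probability at least

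$$
p_k=(\delta\,\varepsilon_{(k+1)N})^N .
$$

Since $\{\varepsilon_t\}$ is monotone, $\sum_kp_k=\infty$. For each $l$, successive conditioning shows that the probability of no occurrence from time $lN$ on is at most $\prod_{k\ge l}(1-p_k)=0$. ∎

## 3 Pattern-matrix learning algorithms

Let $1=b_0>b_1>b_2>\cdots$ be positive, and let $\phi:[0,1]\to[0,1]$ be strictly increasing with $\phi(b_n)=b_{n+1}$. For $\tau\in(0,1)$, the algorithm of [9] keeps a value $\tilde v_n(i)$ and an action distribution $\tilde\pi_n^\tau(\cdot|i)$ for each state $i$ in the visited set $E_n=\{X_0,\dots,X_n\}$.

**PMLA$(X_0,\{b_n\},\tau)$:**

1. Set $n=0$ and $\tilde v_0(X_0)=0$, and let $\tilde\pi^\tau_0(\cdot|X_0)$ be uniform.

2. Draw $\Delta_n$ from $\tilde\pi^\tau_n(\cdot|X_n)$ and observe $X_{n+1}$. If this state is new, set $\tilde v_n(X_{n+1})=0$ and let $\tilde\pi_n^\tau(\cdot|X_{n+1})$ be uniform.

3. For $i,j\in E_{n+1}$ and $a\in A(i)$, let $q^{n+1}_{ij}(a)$ be the proportion of the occurrences of $(i,a)$ up to time $n$ that were followed by $j$. If $(i,a)$ has not occurred, use any positive distribution on $E_{n+1}$.

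4. For $i\in E_{n+1}$, compute
$$
\tilde w_{n+1}(i,a)=r(i,a)+(1-\tau)\sum_{j\in E_{n+1}}q^{n+1}_{ij}(a)\tilde v_n(j),\qquad
\tilde v_{n+1}(i)=\max_{a\in A(i)}\tilde w_{n+1}(i,a). \tag{3.1}
$$
Choose any maximizer $\tilde a_{n+1}(i)$. Put
$$
\tilde\pi^\tau_{n+1}(a|i)=\phi\big(\tilde\pi^\tau_n(a|i)\big)\qquad(a\ne\tilde a_{n+1}(i)), \tag{3.2}
$$
and give the remaining probability to $\tilde a_{n+1}(i)$.

5. Increase $n$ by one and go to step 2.

This defines a policy $\tilde\pi^\tau$. In [9] the run starts at $X_0=i_0$, whereas we allow any initial state. The initialization of a new state is left implicit in [9]. Any fixed values and fixed positive distributions may be used in step 2 without changing the proof.

The assumption on $\{b_n\}$ is that of [9].

**Condition $(*)$.** $\quad b_n\to0$ and $\sum_{n=0}^\infty b_n^N=\infty$.

Part (i) of the following theorem contains Theorem 3.1 of [9], and part (ii) strengthens it.

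**Theorem 3.1.** *Assume Condition $(*)$ and let $i_0\in S$.*

(i) *If $\tau_n\in(0,1)$ and $\tau_n\to0$, then $\{\tilde\pi^{\tau_n}\}$ is an asymptotic sequence of adaptive policies with nearly optimal properties for $\mathbb Q^*(i_0)$ and $S$.*

(ii) *For each $q\in\mathbb Q^*(i_0)$ there is $\tau^*>0$, depending only on $q$ and $r$, such that $\psi(i,q|\tilde\pi^\tau)=\psi(i,q)$ for all $i\in S$ and $\tau<\tau^*$.*

*Proof.* Fix $q\in\mathbb Q^*(i_0)$, $\tau\in(0,1)$ and an initial state. By Lemmas 2.1 and 2.2, it suffices to verify (2.2) for $\tilde\pi^\tau$.

*Step 1: the estimates converge on $\bar E$.* Each $x\in(0,1]$ lies in some interval $(b_{k+1},b_k]$, so $\phi(x)\le b_{k+1}<x$. Consequently the update (3.2) never lowers the probability of the chosen maximizer. Take $c$ such that all initial action probabilities are at least $b_c$. Since $\phi$ is increasing, induction gives

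$$
\tilde\pi^\tau_n(a|i)\ge b_{n+c}\qquad(i\in E_n,\ a\in A(i)).
$$

By Lemma 2.3, almost surely every pair $(i,a)$ with $i\in\bar E$ occurs infinitely often. Given the past up to its $k$-th occurrence, the next state has law $q_{i\cdot}(a)$. These next states are thus independent and identically distributed, and the strong law gives $q^n_{ij}(a)\to q_{ij}(a)$ for $i,j\in\bar E$.

No path leaves $\bar E$. Hence, almost surely for all large $n$, we have $X_n\in\bar E\subset E_n$, and the rows $q^n_{i\cdot}(a)$ with $i\in\bar E$ are supported on $\bar E$. Fix a sample path with all these properties.

*Step 2: the values converge on $\bar E$.* For large $n$, put

$$
e_n=\max_{j\in\bar E}|\tilde v_n(j)-v_\tau(j)|,\qquad
\eta_n=\max_{i\in\bar E,\ a\in A(i)}\Big|\sum_{j\in\bar E}\big(q^{n+1}_{ij}(a)-q_{ij}(a)\big)v_\tau(j)\Big|.
$$

Then $\eta_n\to0$. Subtracting (1.3) from (3.1) gives

$$
|\tilde w_{n+1}(i,a)-w_\tau(i,a)|\le(1-\tau)e_n+\eta_n\qquad(i\in\bar E,\ a\in A(i)). \tag{3.3}
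$$

Taking maxima over $a$, we get $e_{n+1}\le(1-\tau)e_n+\eta_n$. Iteration yields $\limsup e_n\le\tau^{-1}\sup_{n\ge l}\eta_n$ for every large $l$. So $e_n\to0$, and (3.3) shows that $\tilde w_n(i,a)\to w_\tau(i,a)$ for $i\in\bar E$.

*Step 3: actions outside $Z_\tau$ die out.* Let $i\in\bar E$ and $(i,a)\notin Z_\tau$. By Step 2, there is a time $l$ after which $a$ is never a maximizer at $i$. Then (3.2) gives

$$
\tilde\pi^\tau_{l+k}(a|i)=\phi^k\big(\tilde\pi^\tau_l(a|i)\big)\le\phi^k(1)=b_k\to0,
$$

where $\phi^k$ is the $k$-th iterate of $\phi$. Since $X_n\in\bar E$ eventually, it follows that $\mathbb P((X_n,\Delta_n)\notin Z_\tau\mid H_n)\to0$ almost surely. Bounded convergence now gives (2.2). ∎

When $X_0=i_0$, Step 1 also shows that almost surely $E_n=\bar E(q)$ for all large $n$. The discovery of the communicating class therefore needs no separate argument.

## 4 A numerical example

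We show that no single $\tau$ need be optimal for all of $\mathbb Q^*(i_0)$. Take $S=\{1,2,3\}$, $i_0=1$ and $p\in(0,1)$, with the data in Table 4.1. Here $\bar E=\{1,2\}$.

**Table 4.1:** A three-state model.

| $i$ | $a$ | $q_{i1}(a)$ | $q_{i2}(a)$ | $q_{i3}(a)$ | $r(i,a)$ |
|---|---|---|---|---|---|
| 1 | 1 | $1$ | $0$ | $0$ | $1$ |
| 1 | 2 | $1-p$ | $p$ | $0$ | $0$ |
| 2 | 1 | $p$ | $1-p$ | $0$ | $3$ |
| 3 | 1 | $1$ | $0$ | $0$ | $0$ |

Given $\tau\in(0,1)$, choose $p$ so that $s=(1-\tau)p<\tau$. Substitution in (1.3) verifies that

$$
v_\tau=\Big(\frac1\tau,\ \frac1\tau+\frac2{\tau+s},\ \frac{1-\tau}\tau\Big),\qquad
d_\tau(1,2)=\frac{\tau-s}{\tau+s}>0 .
$$

Under Condition $(*)$, the policy $\tilde\pi^\tau$ satisfies (2.2), so $\mathbb P(X_t=1,\Delta_t=2)\to0$. The recursion

$$
\mathbb P(X_{t+1}=2)=(1-p)\,\mathbb P(X_t=2)+p\,\mathbb P(X_t=1,\Delta_t=2)
$$

then gives $\mathbb P(X_t=2)\to0$. Hence $\psi(1,q|\tilde\pi^\tau)=1$.

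On the other hand, always choosing action 2 at state 1 divides the time equally between states 1 and 2, and earns $3/2$. Thus the threshold $\tau^*$ in Theorem 3.1(ii) cannot be chosen independently of $q$.
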